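\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\re}{\operatorname{Re}}
\newcommand{\diam}{\operatorname{diam}}
\newenvironment{pf}{\noindent\textsc{Proof. }}{\hfill$\Box$\medskip}

\begin{document}

\title{How badly can averaged tit-for-tat be beaten?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Tit-for-tat is unbeatable in exact potential games and can be made
to lose at a linear rate in all other symmetric two-player games. We study
an imitator who instead plays a weighted average of his opponent's past
actions, with weights fixed in advance, in smooth symmetric games on a
compact convex set. If relative payoffs have strongly diminishing returns,
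his least worst-case loss over $T$ periods is $T^{\beta+o(1)}$, where
$\beta\in[0,1)$ is an index defined by the cycles of the one-period game.
Among these games, the loss can be kept bounded if and only if the usual
condition for an exact potential holds on the diagonal, as it always does
when actions are one-dimensional. Otherwise every stationary average with a
finite mean lag loses linearly, and a power-law memory attains the optimal
exponent. For the quadratic games in this class the least loss has exact
order $T^{2\varphi/\pi}$, where the angle $\varphi$ measures how far the
game is from having a potential. In games with neither diminishing returns
nor an exact potential, every averaging rule loses linearly.\newline

\noindent \textbf{JEL-Classifications: } C72, C73, D43.
\end{abstract}

\thispagestyle{empty}
\newpage \setcounter{page}{1}\setlength{\baselineskip}{1.5em}

\section{Introduction}

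A tit-for-tat player remembers one period and copies in full. Duersch,
Oechssler, and Schipper (2014) determined what this achieves in a repeated
symmetric game against an opponent who wants to earn more than he does. In an
exact potential game (Monderer and Shapley, 1996) her total lead is bounded.
In any other game she can lead him around a cycle of three actions and gain
on every lap.

When actions are quantities, prices, or efforts, an imitator has a further
option. He can play a weighted average of what his opponent has done so far.
Partial adjustment, moving averages, and other distributed lags (Koyck, 1954)
are of this kind, and like tit-for-tat they use no observations of payoffs.
In this paper we ask how far an opponent can get ahead of the best such rule,
and what its weights look like.

Two examples show what is at stake. In the first, the players choose efforts
in $[1,4]$ to compete for a prize of 15, and effort $x$ against effort $y$
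pays $15x/(x+y)-x$. An opponent who repeats the efforts $1,2,4$ gains
$5+5-9=1$ on a tit-for-tat player in every lap. Suppose that the imitator
moves only halfway, $y_{t+1}=(x_t+y_t)/2$. Her lead in period $t$ is then
\begin{equation*}
\Big(\frac{15}{y_{t+1}}-2\Big)(y_{t+1}-y_t)\leq \Phi(y_{t+1})-\Phi(y_t),
\qquad \Phi(y)=15\ln y-2y .
\end{equation*}
Whatever she does, her total lead never exceeds $\Phi(4)-\Phi(1)$, which is
less than one prize.

In the second example two Cournot duopolists each sell two goods, whose
prices are $a-Q_1-Q_2$ and $a-Q_2$. Here moving halfway does not help. Our
results imply that partial adjustment at any speed, and a moving average of
any length, can be beaten at a linear rate. Yet an average whose memory fades
like a power of the lag loses only of the order of $T^{1/3}$ in $T$ periods,
and no averaging rule does better. If the first price is $a-Q_1-Q_2/2$, the
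exponent becomes $\frac{2}{\pi}\arcsin\frac14\approx0.161$.

For twice continuously differentiable games on a compact convex set, the
general answer is as follows. Suppose first that the relative gain from
moving away from the other player's action has strongly diminishing returns.
We attach to the game an index $\beta\in[0,1)$ by means of a fractional
version of cyclic monotonicity. A simple stationary rule loses $O(T^\beta)$,
and no averaging rule has a smaller exponent, even if its weights depend on
the date and on the horizon (Theorem~\ref{main}). The index is zero in all
such games with one-dimensional actions. If the game is also quadratic,
$\beta$ is $2/\pi$ times an explicit angle, and the upper and lower bounds
agree up to a constant factor (Theorem~\ref{quadratic}). If instead returns
are not even weakly diminishing, averaging is useless. Either the game has an
exact potential or every averaging rule loses linearly (Theorem~\ref{linear}).
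The games that fall between these two cases form a nowhere dense set.

The closest earlier work is Duersch, Oechssler, and Schipper (2012, 2014).
Their imitators either copy the last action or stay where they are. Ueda
(2022) relates the unbeatability of tit-for-tat to zero-determinant
strategies. Feldman, Kalai, and Tennenholtz (2010) give a randomized strategy
that sees no payoffs and has expected loss $O(n\sqrt{T})$ in every symmetric
game with $n$ actions, and Ablin and Cohen (2025) treat Markov games. Those
strategies are not averages. The rules studied here are deterministic and
work with a continuum of actions, and their optimal exponent takes every
value in $[0,1)$ as the game varies. We know of no earlier result on this
exponent.

Several tools are borrowed. Cyclic monotonicity is due to Rockafellar (1966),
and Asplund (1970) related the angle of a linear map to the lengths of the
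cycles on which it is monotone. The splitting of a game's Jacobian into a
potential and a rotational part is used by Balduzzi et al.\ (2018). That a
limit on the phase lag of a filter leads to fractional powers of the
frequency is an old idea in feedback design (Bode, 1945), and Fourier tests
for the positivity of a memory kernel are standard (Nohel and Shea, 1976).

Section~\ref{model} describes the averaging rules. Section~\ref{index}
introduces the index and computes it for quadratic games.
Section~\ref{results} contains the theorems and some applications, and
Section~\ref{discussion} discusses their scope.

\section{Model\label{model}}

Throughout, $X\subset\mathbb{R}^d$ is compact and convex with nonempty
interior. A player who chooses $x\in X$ against $y\in X$ receives $u(x,y)$,
where $u$ is twice continuously differentiable on a neighborhood of
$X\times X$. The relative payoff is
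\begin{equation*}
\Delta(x,y)=u(x,y)-u(y,x).
\end{equation*}
The game is an exact potential game if and only if $\Delta(x,y)=f(x)-f(y)$
for some function $f$ (Duersch, Oechssler, and Schipper, 2014). In terms of
the $d\times d$ matrix $u_{xy}$ of cross derivatives, this says that
\begin{equation}
u_{xy}(x,y)=u_{xy}(y,x)^{\top}\quad\text{for all }x,y\in X.  \label{potential}
\end{equation}

In period $t=0,1,\dots$ the opponent (she) plays $x_t$ and the imitator (he)
plays $y_t$. His initial action $y_0$ is arbitrary, and we put $x_s=y_0$ for
$s<0$.

\begin{defin}[Averaging rule]
An averaging rule $w$ is an array of numbers $w_{t,k}\geq0$, fixed in
advance, with $\sum_{k=1}^{t+1}w_{t,k}=1$. It prescribes
\begin{equation*}
y_t=\sum_{k=1}^{t+1}w_{t,k}\,x_{t-k}.
\end{equation*}
The rule is stationary if $y_t=\sum_{k\geq1}w_kx_{t-k}$ for a single
probability vector $(w_k)$, so that $w_{t,k}=w_k$ for $k\leq t$.
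\end{defin}

We set $w_{t,k}=0$ for $k>t+1$. Tit-for-tat is the stationary rule with
$w_1=1$. Partial adjustment, $y_{t+1}=\alpha x_t+(1-\alpha)y_t$, has
$w_k=\alpha(1-\alpha)^{k-1}$. Playing the mean of all past actions is an
averaging rule that is not stationary.

\begin{defin}[Loss]
The loss of the rule $w$ over $T\geq1$ periods and the least loss are
\begin{equation*}
L_w(T)=\max_{y_0,x_0,\dots,x_{T-1}}\ \sum_{t=0}^{T-1}\Delta(x_t,y_t),
\qquad L(T)=\inf_wL_w(T).
\end{equation*}
The rule is unbeatable if $\sup_TL_w(T)<\infty$. It loses linearly if
$\liminf_TL_w(T)/T>0$.
\end{defin}

Unbeatable thus means not subject to a money pump in the sense of Duersch,
Oechssler, and Schipper (2012). We do not require the bound to equal
$\max\Delta$, as their notion of being essentially unbeatable does. Since the
opponent can always play $x_t=y_t$, the loss is nondecreasing in $T$, and
$L(T)\geq L(1)=\max\Delta$. Note that the infimum in $L(T)$ allows a
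different rule for each horizon.

\section{Diminishing returns and the index of a game\label{index}}

The marginal relative gain of departing from a common action $y$ is
\begin{equation*}
g(y)=\nabla_x\Delta(x,y)\big|_{x=y}.
\end{equation*}
The field $g$ is continuously differentiable. Let $\Lambda$ be its Lipschitz
constant on $X$.

\begin{defin}[Diminishing returns]
The game has diminishing returns if for some $\mu\geq0$
\begin{equation}
\Delta(x,y)\leq g(y)\cdot(x-y)-\frac{\mu}{2}|x-y|^2\quad\text{for all }x,y\in X.
\label{DR}
\end{equation}
It has strongly diminishing returns if this holds for some $\mu>0$.
\end{defin}

It suffices that $\Delta$ be concave, respectively strongly concave, in its
first argument. Exchanging $x$ and $y$ in (\ref{DR}), and then adding the two
inequalities, gives
\begin{equation}
\Delta(x,y)\geq g(x)\cdot(x-y),\qquad (g(x)-g(y))\cdot(x-y)\leq-\mu|x-y|^2.
\label{DR2}
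\end{equation}
In the $C^2$ topology the games with diminishing returns form a closed set
and, by Taylor's formula, those with strongly diminishing returns form an
open set. Subtracting $\varepsilon|x|^2$ from $u$ turns the former into the
latter. Hence the games with diminishing but not strongly diminishing returns
are nowhere dense.

For $0\leq b<1$, with the convention $0^b=0$, let
\begin{equation*}
h_k=h_k(b)=2k^b-(k-1)^b-(k+1)^b,\qquad k=1,2,\dots
\end{equation*}
Up to a negative factor these are the autocovariances of fractional Gaussian
noise (Mandelbrot and Van Ness, 1968). They are nonnegative by concavity, and
\begin{equation}
\sum_{k>t}h_k=(t+1)^b-t^b,\qquad t=0,1,\dots  \label{tail}
\end{equation}
In particular they sum to one. For $b=0$ all weight is on $k=1$. For $b>0$
the weights decay like $k^{b-2}$ and have infinite mean.

A \emph{cycle} of length $n$ is an $n$-periodic sequence
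$(z_t)_{t\in\mathbb{Z}}$ in $X$.

\begin{defin}[Index]
The game is $b$-monotone if for every cycle, of any length $n$,
\begin{equation}
C_b(z):=\sum_{t=0}^{n-1}\ \sum_{k\geq1}h_k\,g(z_t)\cdot(z_t-z_{t-k})\leq0.
\label{cyc}
\end{equation}
The index $\beta$ of a game with strongly diminishing returns is the smallest
$b\in[0,1)$ for which it is $b$-monotone.
\end{defin}

Proposition~\ref{bounds} below shows that a smallest such $b$ exists. For
$b=0$, condition (\ref{cyc}) is Rockafellar's cyclic monotonicity of $-g$.

\begin{rem}
\label{zero} For a game with diminishing returns the following are
equivalent: (i) it is $0$-monotone; (ii) $g$ is a gradient; (iii) the matrix
$u_{xy}(y,y)$ is symmetric for all $y\in X$, that is, (\ref{potential}) holds
on the diagonal.
\end{rem}

Indeed, the sums $C_0(z)$ are Riemann sums for line integrals of $g$. Under
(i) the integral around any closed polygon is nonpositive in both directions,
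which gives (ii). If $g=\nabla F$, then $F$ is concave by (\ref{DR2}), so
$g(z_t)\cdot(z_t-z_{t-1})\leq F(z_t)-F(z_{t-1})$, which gives (i). Finally,
$Dg(y)=\Delta_{xx}(y,y)+u_{xy}(y,y)-u_{xy}(y,y)^{\top}$ is symmetric exactly
when $u_{xy}(y,y)$ is.

For $b>0$ it is convenient to pass to continuous time. A \emph{loop} is a
$2\pi$-periodic function $z:\mathbb{R}\rightarrow X$ of bounded variation
over a period. Writing $\langle\cdot\rangle$ for the mean over $s\in[0,2\pi]$,
put
\begin{equation*}
R_z(r)=\big\langle g(z(s))\cdot(z(s)-z(s-r))\big\rangle,\qquad
I_b(z)=\int_0^\infty R_z(r)\,r^{b-2}\,dr .
\end{equation*}
The integral converges for $0<b<1$ because
\begin{equation}
|R_z(r)|\leq K_z\min\{r,1\},  \label{Rbound}
\end{equation}
where $K_z$ depends only on the game and on a bound for the variation of $z$.

We write $\gamma=1-b$ and $\omega=e^{i\pi\gamma/2}$, so that
$\re\omega=\sin(\pi b/2)$. We shall use the classical formula
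\begin{equation}
\int_0^\infty(1-e^{-vr})\,r^{-1-\gamma}\,dr=A\,v^\gamma\qquad(\re v\geq0),
\label{levy}
\end{equation}
where $A=\Gamma(1-\gamma)/\gamma>0$ and the power is the principal one. A
star denotes the conjugate transpose.

\begin{lem}
\label{loops} Let $0<b<1$. The game is $b$-monotone if and only if
$I_b(z)\leq0$ for every loop $z$. Moreover, if $\hat z_n$ and $\hat g_n$ are
the Fourier coefficients of $z$ and $g\circ z$, then
\begin{equation}
I_b(z)=2A\sum_{n\geq1}n^\gamma\re\big(\omega\,\hat g_n^{*}\hat z_n\big).
\label{fourier}
\end{equation}
\end{lem}

\begin{pf}
Given a cycle of length $n$, let $\eta=2\pi/n$ and consider the step loop
$\tilde z(s)=z_{\lfloor s/\eta\rfloor}$. Then
$R_{\tilde z}(k\eta)=\frac1n\sum_{t=0}^{n-1}g(z_t)\cdot(z_t-z_{t-k})$ for
$k\geq0$, and $R_{\tilde z}$ is affine between consecutive multiples of
$\eta$. Integration by parts gives
\begin{equation*}
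\int_0^\infty\max\{1-|r-k|,0\}\,r^{b-2}\,dr=\frac{h_k}{b(1-b)},\qquad k\geq1.
\end{equation*}
Hence $I_b(\tilde z)=\eta^{b-1}C_b(z)/(nb(1-b))$, and $b$-monotonicity is
equivalent to $I_b\leq0$ on step loops. Any loop $z$ is the almost everywhere
limit of the step loops $z(\eta\lfloor s/\eta\rfloor)$, whose variation is at
most that of $z$. By (\ref{Rbound}) and dominated convergence, the inequality
extends to $z$.

Parseval's identity gives
$R_z(r)=2\re\sum_{n\geq1}\hat g_n^{*}\hat z_n(1-e^{-inr})$. Both $\hat z_n$
and $\hat g_n$ are $O(1/n)$, and
$\int_0^\infty|1-e^{-inr}|r^{-1-\gamma}dr=O(n^\gamma)$. We may therefore
integrate term by term, and (\ref{levy}) yields (\ref{fourier}).
\end{pf}

\begin{defin}[Angle]
Let $M=S+N$ be a real matrix with $S$ symmetric positive definite and $N$
antisymmetric. Its angle is
\begin{equation*}
\varphi(M)=\max_{\zeta\in\mathbb{C}^d\setminus\{0\}}|\arg\zeta^{*}M\zeta|\in[0,\pi/2).
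\end{equation*}
\end{defin}

Equivalently, $\tan\varphi(M)$ is the operator norm of $S^{-1/2}NS^{-1/2}$.
For $d=2$ this is $|N_{12}|/\sqrt{\det S}$.

We call the game \emph{quadratic} if $u$ is a polynomial of degree at most
two. Then
\begin{equation*}
\Delta(x,y)=a\cdot(x-y)-\tfrac12x^{\top}Sx+\tfrac12y^{\top}Sy-x^{\top}Ny
\end{equation*}
with $S$ symmetric and $N$ antisymmetric, and $g(y)=a-My$ with $M=S+N$. A
direct calculation gives
\begin{equation}
\Delta(x,y)=g\Big(\frac{x+y}{2}\Big)\cdot(x-y).  \label{midpoint}
\end{equation}
Returns are strongly diminishing if and only if $S$ is positive definite. In
that case we call $\varphi(M)$ the angle of the game. It is zero exactly when
the game has an exact potential.

\begin{prop}
\label{bounds} Suppose that (\ref{DR}) holds with $\mu>0$. Then the index
exists, and
\begin{equation*}
\frac2\pi\max_{y\in X}\varphi(-Dg(y))\ \leq\ \beta\ \leq\ \frac2\pi\arccos\frac{\mu}{\Lambda}\ <\ 1 .
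\end{equation*}
In a quadratic game with angle $\varphi$, the index is $\beta=2\varphi/\pi$.
\end{prop}

\begin{pf}
We begin with the upper bound. Let $0<b<1$. For a periodic function $z$ of
bounded variation put $\|z\|^2=\sum_{n\geq1}n^\gamma|\hat z_n|^2$. By
Parseval's identity and (\ref{levy}),
\begin{equation*}
4A\,(\re\omega)\,\|z\|^2=\int_0^\infty\big\langle|z(s)-z(s-r)|^2\big\rangle\,r^{-1-\gamma}\,dr .
\end{equation*}
This is the usual identity for a fractional Sobolev seminorm. It shows that
$\|G\circ z\|\leq\rho\|z\|$ whenever the map $G$ is $\rho$-Lipschitz. Take
$G(x)=g(x)+\lambda x$ with $\lambda=\Lambda^2/\mu$. By (\ref{DR2}),
\begin{equation*}
|G(x)-G(y)|^2\leq(\Lambda^2-2\lambda\mu+\lambda^2)|x-y|^2
=\lambda^2\Big(1-\frac{\mu^2}{\Lambda^2}\Big)|x-y|^2 .
\end{equation*}
Substituting $g(z)=G(z)-\lambda z$ in (\ref{fourier}) and applying the
Cauchy--Schwarz inequality, we get
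\begin{equation*}
I_b(z)\leq2A\lambda\Big(\sqrt{1-\mu^2/\Lambda^2}-\sin\frac{\pi b}{2}\Big)\|z\|^2 .
\end{equation*}
So the game is $b$-monotone for all $b\in(0,1)$ with
$b\geq\frac2\pi\arccos(\mu/\Lambda)$. The probability vector $h(b)$ depends
continuously on $b\in[0,1)$ in each coordinate, and hence in $\ell^1$. The
set of $b$ for which the game is $b$-monotone is therefore closed in $[0,1)$.
It has a smallest element, which obeys the upper bound.

In a quadratic game $\hat g_n=-M\hat z_n$ for $n\geq1$, so the $n$th term of
the sum in (\ref{fourier}) is
$-n^\gamma\re(\omega\,\overline{\zeta^{*}M\zeta})$ with $\zeta=\hat z_n$.
Replacing $\zeta$ by $\bar\zeta$ conjugates $\zeta^{*}M\zeta$, so both
arguments $\pm\varphi$ occur. The term is thus nonpositive for all $\zeta$ if
and only if $\pi\gamma/2+\varphi\leq\pi/2$, that is, $b\geq2\varphi/\pi$. For
$y$ in the interior of $X$ and $\zeta$ small, the ellipse
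\begin{equation}
z(s)=y+2\re(\zeta e^{is})  \label{ellipse}
\end{equation}
is a loop with $\hat z_1=\zeta$ and $\hat z_n=0$ for $n\geq2$. Hence, for
$0<b<1$, the game is $b$-monotone if and only if $b\geq2\varphi/\pi$. By
Remark~\ref{zero} the same is true for $b=0$.

For the lower bound, apply (\ref{cyc}) with $b=\beta$ to the cycle
$y+\varepsilon z_t$, where $y$ is interior. The constant $g(y)$ contributes
nothing, because $\sum_{t=0}^{n-1}(z_t-z_{t-k})=0$. Dividing by
$\varepsilon^2$ and letting $\varepsilon\rightarrow0$ shows that the
quadratic game with $M=-Dg(y)$ is $\beta$-monotone. The symmetric part of
this matrix is positive definite by (\ref{DR2}), so
$\beta\geq\frac2\pi\varphi(-Dg(y))$. Boundary points follow by continuity.
\end{pf}

\section{Results\label{results}}

Our main result identifies the index with the growth exponent of the least
loss. The constants $c,C>0$ below may depend on the game, and on $b$ where it
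appears, but not on $T$.

\begin{theo}
\label{main} Let the game have strongly diminishing returns, and let $\beta$
be its index.
\begin{enumerate}
\item[(a)] There is a stationary averaging rule with $L_w(T)\leq CT^\beta$
for all $T$.
\item[(b)] For every $b\in(0,\beta)$ there is $c>0$ such that
$L_w(T)\geq cT^b$ for all averaging rules $w$ and all $T$.
\end{enumerate}
Consequently $\log L(T)/\log T\rightarrow\beta$. An unbeatable averaging rule
exists if and only if $u_{xy}(y,y)$ is symmetric for all $y\in X$.
\end{theo}

\begin{pf}
Part (a) is Proposition~\ref{upper} below with $b=\beta$. For (b), the game
is not $b$-monotone, so Lemma~\ref{loops} provides a loop with $I_b(z)>0$.
For every $k\geq1$,
\begin{equation}
\int_0^\infty R_z(k\theta)\,\theta^{b-2}\,d\theta=k^{1-b}I_b(z)\geq I_b(z).
\label{scaling}
\end{equation}
Hence Proposition~\ref{lower} below applies with $\chi=1$. The limit follows
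from (a), (b), and $L(T)\geq\max\Delta>0$. By (a) and (b), an unbeatable rule
exists if and only if $\beta=0$, and Remark~\ref{zero} completes the proof.
\end{pf}

The rule that attains the bound has two parameters, $\alpha\in(0,1]$ and
$b\in[0,1)$. After each period the imitator records a compromise $m_t$
between the two actions just played. He then plays an average of the recorded
compromises:
\begin{equation}
m_t=\alpha x_t+(1-\alpha)y_t,\qquad y_t=\sum_{k\geq1}h_k(b)\,m_{t-k},
\label{rule}
\end{equation}
where $m_s=y_0$ for $s<0$. This is a stationary averaging rule. If
$H(s)=\sum_kh_ks^k$, its weights have the generating function
$\alpha H/(1-(1-\alpha)H)$. For $b=0$ it is partial adjustment, and for $b=0$
and $\alpha=1$ it is tit-for-tat.

\begin{prop}
\label{upper} Suppose that the game is $b$-monotone and that
\begin{equation}
\Delta(x,y)\leq g(\alpha x+(1-\alpha)y)\cdot(x-y)\quad\text{for all }x,y\in X.
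\label{speed}
\end{equation}
Then the rule (\ref{rule}) satisfies
\begin{equation*}
L_w(T)\leq\frac{\max|g|\,\diam X}{\alpha}\ T^b\quad\text{for all }T.
\end{equation*}
Condition (\ref{speed}) holds for all $\alpha\leq\mu/(2\Lambda)$ under
strongly diminishing returns. It holds for $\alpha=1/2$ in every game that
satisfies (\ref{midpoint}).
\end{prop}

\begin{pf}
Since $\alpha(x_t-y_t)=m_t-y_t$, conditions (\ref{speed}) and (\ref{rule})
give
\begin{equation*}
\alpha\sum_{t=0}^{T-1}\Delta(x_t,y_t)\leq\sum_{t=0}^{T-1}\ \sum_{k\geq1}h_k\,g(m_t)\cdot(m_t-m_{t-k}).
\end{equation*}
Let $z$ be the cycle of length $T$ with $z_t=m_t$ for $0\leq t<T$. The
right-hand side differs from $C_b(z)\leq0$ only in the terms with $k>t$, and
in each of those by at most $h_k\max|g|\,\diam X$. By (\ref{tail}),
$\sum_{t=0}^{T-1}\sum_{k>t}h_k=T^b$. This proves the bound.

Replacing $g(y)$ by $g(\alpha x+(1-\alpha)y)$ changes the right-hand side of
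(\ref{DR}) by at most $\alpha\Lambda|x-y|^2$. So (\ref{speed}) holds if
$\alpha\Lambda\leq\mu/2$. The last claim is immediate.
\end{pf}

For the lower bound the opponent uses two kinds of strategies. She exploits a
long memory by changing her action once. She exploits a short memory by
running around a loop at a suitable speed.

\begin{prop}
\label{lower} Let the game have strongly diminishing returns, and let
$0<b<1$. Suppose that there are a loop $z$ and a continuous function
$\chi:(0,\infty)\rightarrow[0,1]$ such that
\begin{equation*}
J:=\inf_{k\geq1}\int_0^\infty R_z(k\theta)\,\chi(\theta)\,\theta^{b-2}\,d\theta>0 .
\end{equation*}
Then there is $c>0$ such that $L_w(T)\geq cT^b$ for all averaging rules $w$
and all $T$.
\end{prop}

\begin{pf}
Fix $w$ and $T$, and write $\ell=L_w(T)\geq0$. Let
$p_k=\frac1T\sum_{t=0}^{T-1}w_{t,k}$. This is a probability vector on
$\{1,\dots,T\}$.

By (\ref{DR2}) there is an interior point $x''$ with $g(x'')\neq0$, and hence
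a point $x'\in X$ with $c_0:=g(x'')\cdot(x''-x')>0$. For
$j\in\{0,\dots,T-1\}$ let $y_0=x'$, and let the opponent play $x'$ before
period $j$ and $x''$ from then on. Her lead is zero in the periods $t<j$. In a
period $t\geq j$ it is, by (\ref{DR2}), at least
\begin{equation*}
g(x'')\cdot(x''-y_t)=c_0\sum_{k>t-j}w_{t,k}.
\end{equation*}
Sum over $t$ and $j$. Each $w_{t,k}$ with $k\leq t+1$ is counted $k$ times,
and so
\begin{equation}
c_0\sum_kk\,p_k\leq\ell .  \label{switch}
\end{equation}

Next fix $\theta>0$, and let $x_t=z(s+t\theta)$ for $t\geq-1$. This also
specifies $y_0=x_{-1}$. By (\ref{DR2}),
$\Delta(x_t,y_t)\geq\sum_kw_{t,k}\,g(x_t)\cdot(x_t-x_{t-k})$. Taking the mean
over $s$ and summing over $t$ gives
\begin{equation}
\sum_kp_kR_z(k\theta)\leq\frac{\ell}{T}.  \label{spin}
\end{equation}

Now integrate the left-hand side of (\ref{spin}) against
$\chi(\theta)\theta^{b-2}$. The result is at least $J$. To bound it from
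above, use (\ref{Rbound}) and (\ref{switch}) for $\theta\leq1/T$, and
(\ref{spin}) for $\theta>1/T$. This gives
\begin{equation*}
J\leq\frac{K_z\ell}{c_0}\int_0^{1/T}\theta^{b-1}d\theta+\frac{\ell}{T}\int_{1/T}^\infty\theta^{b-2}d\theta
=\Big(\frac{K_z}{c_0b}+\frac1{1-b}\Big)\,\ell\,T^{-b},
\end{equation*}
which is the claim.
\end{pf}

In quadratic games the lower bound holds at the critical exponent itself.

\begin{theo}
\label{quadratic} In a quadratic game with strongly diminishing returns and
angle $\varphi$,
\begin{equation*}
c\,T^{2\varphi/\pi}\leq L(T)\leq C\,T^{2\varphi/\pi}\quad\text{for all }T.
\end{equation*}
The upper bound is achieved by the rule (\ref{rule}) with $\alpha=1/2$ and
$b=2\varphi/\pi$.
\end{theo}

\begin{pf}
The upper bound follows from Propositions~\ref{bounds} and~\ref{upper} and
from (\ref{midpoint}). If $\varphi=0$, the lower bound is
$L(T)\geq\max\Delta>0$. Let $\varphi>0$ and $b=2\varphi/\pi$. Take an ellipse
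(\ref{ellipse}) with $\overline{\zeta^{*}M\zeta}=\rho e^{i\varphi}$, where
$\rho>0$. Then
\begin{equation*}
R_z(r)=-2\rho\re\big[e^{i\varphi}(1-e^{-ir})\big].
\end{equation*}
Let $\chi(\theta)=e^{-\theta}$. Applying (\ref{levy}) with $v=1+ik$ and with
$v=1$, we obtain for real $k\geq0$
\begin{equation*}
j(k):=\int_0^\infty R_z(k\theta)\,e^{-\theta}\,\theta^{b-2}\,d\theta
=2\rho A\re\big[e^{i\varphi}\big(1-(1+ik)^\gamma\big)\big].
\end{equation*}
We have $j(0)=0$ and
\begin{equation*}
j'(k)=2\rho A\gamma\,(1+k^2)^{-b/2}\sin(\varphi-b\arctan k)>0,
\end{equation*}
because $0\leq b\arctan k<b\pi/2=\varphi<\pi/2$. So Proposition~\ref{lower}
applies with $J=j(1)>0$.
\end{pf}

One might expect that the exponent of a general game is $2/\pi$ times its
largest local angle, which is the lower bound in Proposition~\ref{bounds}.
This is false. Identify $\mathbb{R}^2$ with $\mathbb{C}$, let
$X=\{|x|\leq2\}$, fix $0<b<1$, and put $\varphi=\pi b/2$. For small $\delta>0$
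let
\begin{equation*}
f(x)=\tfrac12|x|^2+\tfrac{\delta}{3}\re x^3+\tfrac{\delta^2}{4}|x|^4 .
\end{equation*}
This function is strongly convex on $X$. Its gradient is
$x+\delta\bar x^2+\delta^2|x|^2x$, and its Hessian has determinant
$(1+2\delta^2|x|^2)^2-|2\delta\bar x+\delta^2x^2|^2=1+O(\delta^3)$. Choose
$\kappa=1+O(\delta^3)$ so that the minimum over $X$ of the Hessian
determinant of $\kappa f$ is one. Consider the game $u=\Delta/2$ with
\begin{equation*}
\Delta(x,y)=\sin\varphi\;x\cdot(iy)-\kappa\cos\varphi\,(f(x)-f(y)),
\end{equation*}
where the dot is the real inner product. It has strongly diminishing returns,
and its largest local angle is exactly $\varphi$.

Take the loop $z=e^{is}+\varepsilon e^{-2is}$ with complex
$\varepsilon=O(\delta)$. By (\ref{levy}),
\begin{equation*}
I_b(z)=A\re\big\langle\overline{g(z)}\,(\omega e^{is}+2^\gamma\bar\omega\varepsilon e^{-2is})\big\rangle .
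\end{equation*}
Here $\omega=ie^{-i\varphi}$ and
$-\overline{g(z)}=e^{i\varphi}\bar z+\cos\varphi\,(\delta z^2+\delta^2|z|^2\bar z)+O(\delta^3)$.
Therefore
\begin{equation*}
-\frac{I_b(z)}{A\cos\varphi}=2^{1+\gamma}\sin\varphi\,|\varepsilon|^2
+\delta\re\big[\varepsilon(2\omega+2^\gamma\bar\omega)\big]+\delta^2\sin\varphi+O(\delta^3).
\end{equation*}
Since $|2\omega+2^\gamma\bar\omega|^2=(2-2^\gamma)^2+2^{3+\gamma}\sin^2\varphi$,
the first three terms have the minimum
$-\delta^2(2-2^\gamma)^2/(2^{3+\gamma}\sin\varphi)<0$, attained at an
$\varepsilon$ of order $\delta$. For small $\delta$ the game is thus not
$b$-monotone. As $\beta\geq b$ by Proposition~\ref{bounds}, we conclude that
$\beta>b=2\varphi/\pi$.

We turn to the games without diminishing returns. Here averaging does not
enlarge the class in which imitation is unbeatable.

\begin{theo}
\label{linear} Suppose that the game does not have diminishing returns. If it
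is an exact potential game, tit-for-tat is unbeatable. Otherwise there is
$c>0$ such that $L_w(T)\geq cT$ for all averaging rules $w$ and all $T$.
\end{theo}

\begin{pf}
The first statement is due to Duersch, Oechssler, and Schipper (2014). For
the second, fix $w$ and $T$ and measure how much the rule averages by
\begin{equation*}
\sigma=\frac1T\sum_{t=0}^{T-1}\sum_kw_{t,k}(1-w_{t,k}).
\end{equation*}
We let the opponent randomize. Her expected lead is a lower bound for
$L_w(T)$.

\emph{Step 1: small $\sigma$.} If $\Delta$ summed to zero around every cycle
of three actions, we would have $\Delta(x,y)=\Delta(x,z)-\Delta(y,z)$, and
the game would have an exact potential. Reversing a cycle changes the sign of
the sum. So there are $z_0,z_1,z_2$ with
\begin{equation*}
\Delta(z_1,z_0)+\Delta(z_2,z_1)+\Delta(z_0,z_2)=3c_1>0 .
\end{equation*}
Let $k_t$ be a lag of maximal weight in period $t$. Draw $j_{-1}$ uniformly
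from the integers modulo 3, put $j_t=j_{t-k_t}+1$ for $t\geq0$, and let
$x_t=z_{j_t}$ for $t\geq-1$. Each $j_t$ is uniform, so
$E\,\Delta(x_t,x_{t-k_t})=c_1$. Moreover
\begin{equation*}
|y_t-x_{t-k_t}|\leq(1-w_{t,k_t})\diam X\leq\diam X\sum_kw_{t,k}(1-w_{t,k}).
\end{equation*}
Since $\Delta$ is Lipschitz, $L_w(T)/T\geq c_1-C\sigma$. Hence there is
$\sigma_0\in(0,1)$, depending only on the game, such that $L_w(T)\geq c_1T/2$
whenever $\sigma\leq\sigma_0$.

\emph{Step 2: $\sigma\geq\sigma_0$.} There are $x,y$ with
$\Delta(x,y)>g(y)\cdot(x-y)$. For $\tau\in[0,1]$ let
$q(\tau)=\Delta(y+\tau(x-y),y)$ and $r(\tau)=q(\tau)/\tau$, with
$r(0)=g(y)\cdot(x-y)$. The function $r$ is continuous, and its smallest
maximizer $\tau_0$ is positive. Replacing $x$ by $y+\tau_0(x-y)$, we may
assume that $r(\tau)<r(1)$ for all $\tau<1$. Let $\eta>0$ be the minimum of
$r(1)-r(\tau)$ over $0\leq\tau\leq1-\sigma_0/2$. Then
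\begin{equation}
r(1)-r(\tau)\geq\eta\,(1-\tau-\sigma_0/2)\quad\text{for all }\tau\in[0,1].
\label{gap}
\end{equation}

Let $B_t$, $t\geq-1$, be independent Bernoulli variables with mean
$\varepsilon$, and let $x_t=y+B_t(x-y)$. Then $y_t=y+\xi_t(x-y)$, where
$\xi_t=\sum_kw_{t,k}B_{t-k}$ has mean $\varepsilon$ and is independent of
$B_t$. Hence
\begin{equation*}
E\,\Delta(x_t,y_t)=\varepsilon\,E\,\Delta(x,y_t)-(1-\varepsilon)\,E\,q(\xi_t).
\end{equation*}
In what follows the error terms are uniform in $w$ and $t$. By Lipschitz
continuity, $E\,\Delta(x,y_t)=r(1)+O(\varepsilon)$. Since $q(0)=0$, we have
$|q(\tau+\tau')-q(\tau)-q(\tau')|\leq\tau\tau'\max|q''|$ for
$\tau,\tau'\geq0$ with $\tau+\tau'\leq1$. By induction,
\begin{equation*}
\Big|q(\xi_t)-\sum_kB_{t-k}\,q(w_{t,k})\Big|\leq\max|q''|\sum_{j<k}w_{t,j}w_{t,k}B_{t-j}B_{t-k}.
\end{equation*}
So $E\,q(\xi_t)=\varepsilon\sum_kw_{t,k}\,r(w_{t,k})+O(\varepsilon^2)$, and
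\begin{equation*}
E\,\Delta(x_t,y_t)=\varepsilon\sum_kw_{t,k}\big(r(1)-r(w_{t,k})\big)+O(\varepsilon^2).
\end{equation*}
Averaging over $t$ and using (\ref{gap}) gives
$L_w(T)/T\geq\varepsilon\eta\sigma_0/2-C\varepsilon^2$. This is positive for
a small $\varepsilon$ that depends only on the game and on $\sigma_0$.
\end{pf}

Step 2 works for any $\sigma_0\in(0,1)$ and does not use the absence of a
potential. For a stationary rule, $\sigma$ tends to $\sum_kw_k(1-w_k)$ as $T$
grows. Thus the slightest inertia can destroy the unbeatability of
tit-for-tat.

\begin{cor}
In a game without diminishing returns, even an exact potential game, every
stationary averaging rule with at least two positive weights loses linearly.
\end{cor}

The next corollary shows that the long memory of the rule (\ref{rule}) cannot
be avoided.

\begin{cor}
\label{memory} Let the game have strongly diminishing returns and index
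$\beta>0$. A stationary averaging rule loses linearly if
$\sum_kw_kk^\gamma<\infty$ for some $\gamma>1-\beta$. In particular, every
stationary rule with a finite mean lag loses linearly.
\end{cor}

\begin{pf}
We may assume $\gamma<1$. Then $b=1-\gamma$ lies in $(0,\beta)$, and some
loop has $I_b(z)>0$. By (\ref{scaling}) and Fubini's theorem,
\begin{equation*}
\int_0^\infty\sum_kw_kR_z(k\theta)\,\theta^{b-2}\,d\theta=I_b(z)\sum_kw_kk^\gamma>0 .
\end{equation*}
So $\sum_kw_kR_z(k\theta)>0$ for some $\theta$. As $T\rightarrow\infty$, the
vector $(p_k)$ in (\ref{spin}) tends to $(w_k)$ in $\ell^1$, and the claim
follows.
\end{pf}

When $d=1$, the matrix $u_{xy}(y,y)$ is a number and is trivially symmetric.
Remark~\ref{zero} and Proposition~\ref{upper} then give the following.

\begin{cor}
\label{line} In every game on an interval with strongly diminishing returns,
partial adjustment at any speed $0<\alpha\leq\mu/(2\Lambda)$ is unbeatable.
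\end{cor}

We close the section with four applications.

\begin{ex}[Cournot Duopoly with Nonlinear Demand]
\upshape Let $u(x,y)=xP(x+y)-cx$ on an interval, with $P'<0$. By
(\ref{potential}), tit-for-tat is unbeatable only if $P$ is affine. We have
$\Delta(x,y)=(x-y)(P(x+y)-c)$ and $g(y)=P(2y)-c$. Returns are strongly
diminishing and (\ref{midpoint}) holds. So moving halfway toward the rival's
last quantity is unbeatable for every such demand function.
\end{ex}

\begin{ex}[Rent Seeking]
\upshape Let $u(x,y)=Vx/(x+y)-x$ with $V>0$ on a compact interval of positive
efforts (Tullock, 1980). This is the previous example with $P(Q)=V/Q$.
Tit-for-tat loses linearly, and moving halfway is unbeatable.
\end{ex}

\begin{ex}[Multiproduct Cournot Duopoly]
\upshape Let $u(x,y)=x\cdot(P(x+y)-c)$, where the symmetric part of the
Jacobian $DP$ is negative definite. Again returns are strongly diminishing
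and $g(y)=P(2y)-c$. By Theorem~\ref{main} and Remark~\ref{zero}, an
unbeatable averaging rule exists if and only if $DP$ is symmetric everywhere.
For two goods with $P_1=a_1-Q_1-s_1Q_2$, $P_2=a_2-Q_2-s_2Q_1$, and
$|s_1+s_2|<2$, Theorem~\ref{quadratic} shows that the least loss has exact
order $T^\beta$ with
\begin{equation*}
\beta=\frac2\pi\arctan\frac{|s_1-s_2|}{\sqrt{4-(s_1+s_2)^2}}.
\end{equation*}
The cases $(s_1,s_2)=(1,0)$ and $(1/2,0)$ give the exponents quoted in the
Introduction. Corollary~\ref{memory} gives the claims made there about
partial adjustment and moving averages.
\end{ex}

\begin{ex}[Rock-Paper-Scissors with a Cost of Specializing]
\upshape Each player divides a unit budget among three activities, so $X$ is
a triangle, which we regard as a subset of its own plane. Let
$u(x,y)=\frac12x^{\top}Ky-\frac c2|x|^2$, where $K$ is the
rock-paper-scissors matrix with entries $0,\pm1$ and $c>0$. An imitator who
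copies whenever he has been beaten loses one unit per period to an opponent
who cycles through the vertices. This applies to every rule in the class of
Duersch, Oechssler, and Schipper (2014). On the plane of the triangle, $K$
acts as a quarter turn multiplied by $\sqrt3$. The best averaging rule
therefore loses of the order of $T^\beta$ with
$\beta=\frac2\pi\arctan(\sqrt3/c)$. Every exponent in $(0,1)$ occurs for some
$c$.
\end{ex}

\section{Discussion\label{discussion}}

Under strongly diminishing returns, averaging weakens the requirement of an
exact potential in two ways. For a bounded loss, condition (\ref{potential})
is needed only on the diagonal. When it fails there too, the loss can still
be kept sublinear, and the index measures the failure.

A player who knows the game completely has no need to imitate. The rule
(\ref{rule}) needs only two numbers, and neither changes when a linear cost
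$c\cdot x$ is subtracted from payoffs, since this leaves (\ref{cyc}) and
(\ref{speed}) unchanged. By the proof of Proposition~\ref{bounds}, a positive
lower bound on $\mu/\Lambda$ is already enough to choose parameters with a
sublinear loss, and the resulting exponent does not depend on the dimension.

The lower bounds concern weights that are fixed in advance. They do not apply
to rules that choose the weights in response to actions or payoffs. Two
questions about averaging rules also remain open. For games that are not
quadratic and have $\beta>0$, we have determined the exponent but have not
shown that $L(T)/T^\beta$ stays away from zero. We have also not determined
the loss in the boundary case in which returns are diminishing but not
strongly so.

\begin{thebibliography}{99}

\bibitem{AC} Ablin, D., and A. Cohen (2025). Playing Markov games without
observing payoffs. arXiv:2509.00179.

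\bibitem{As} Asplund, E. (1970). A monotone convergence theorem for sequences
of nonlinear mappings. \emph{Proceedings of Symposia in Pure Mathematics} 18,
Part 1, 1--9.

\bibitem{Ba} Balduzzi, D., S. Racani\`ere, J. Martens, J. Foerster, K. Tuyls,
and T. Graepel (2018). The mechanics of $n$-player differentiable games.
\emph{Proceedings of the 35th International Conference on Machine Learning}.

\bibitem{Bo} Bode, H. W. (1945). \emph{Network Analysis and Feedback
Amplifier Design}. Van Nostrand.

\bibitem{DOS12} Duersch, P., J. Oechssler, and B. C. Schipper (2012).
Unbeatable imitation. \emph{Games and Economic Behavior} 76, 88--96.

\bibitem{DOS14} Duersch, P., J. Oechssler, and B. C. Schipper (2014). When is
tit-for-tat unbeatable? \emph{International Journal of Game Theory} 43,
25--36.

\bibitem{FKT} Feldman, M., A. Kalai, and M. Tennenholtz (2010). Playing games
without observing payoffs. \emph{Innovations in Computer Science}, 106--110.

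\bibitem{Ko} Koyck, L. M. (1954). \emph{Distributed Lags and Investment
Analysis}. North-Holland.

\bibitem{MV} Mandelbrot, B. B., and J. W. Van Ness (1968). Fractional
Brownian motions, fractional noises and applications. \emph{SIAM Review} 10,
422--437.

\bibitem{MS} Monderer, D., and L. S. Shapley (1996). Potential games.
\emph{Games and Economic Behavior} 14, 124--143.

\bibitem{NS} Nohel, J. A., and D. F. Shea (1976). Frequency domain methods
for Volterra equations. \emph{Advances in Mathematics} 22, 278--304.

\bibitem{Ro} Rockafellar, R. T. (1966). Characterization of the
subdifferentials of convex functions. \emph{Pacific Journal of Mathematics}
17, 497--510.

\bibitem{Tu} Tullock, G. (1980). Efficient rent seeking. In J. M. Buchanan,
R. D. Tollison, and G. Tullock (eds.), \emph{Toward a Theory of the
Rent-Seeking Society}, Texas A\&M University Press, 97--112.

\bibitem{Ue} Ueda, M. (2022). Unbeatable tit-for-tat as a zero-determinant
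strategy. \emph{Journal of the Physical Society of Japan} 91, 054804.
arXiv:2109.03447.

\end{thebibliography}

\end{document}
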